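# Analytic feedback gains for the boundary stabilization of 1-D inhomogeneous hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two or more boundary controls, the backstepping gains for $n\times n$ strictly hyperbolic systems with nonzero speeds are in general discontinuous. We ask whether finite-time stabilization is possible with an analytic gain. For linear systems with constant coefficients it always is: a Birkhoff factorization produces an entire gain. Outside a discrete set of critical lengths of the interval, one such gain settles within the round-trip time of the slowest waves. For two controls and generic speeds and reflection coefficients, it is the only analytic gain that does so, and none does so at a critical length. We exhibit a critical length, and a $3\times3$ system with analytic variable coefficients that no analytic gain stabilizes in finite time. In contrast, $C^\infty$ gains exist for all smooth coefficients. All the gains constructed make small $H^2$ solutions of the corresponding smooth quasilinear systems decay at any prescribed exponential rate.

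## 1. Introduction and Main Results

Let $L>0$ and $1\le m<n$. We study the system
$$u_t+A(x,u)u_x=F(x,u),\qquad x\in[0,L],\ t\ge0,\tag{1.1}$$
where $u=(u_-,u_+)\in\mathbb R^m\times\mathbb R^{n-m}$. We assume that $A$ and $F$ are smooth, that $F(x,0)=0$, and that $A(x,0)=\Lambda(x)$ is diagonal with entries
$$\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_n .$$
The boundary conditions are
$$u_+(t,0)=G(u_-(t,0)),\qquad u_-(t,L)=\int_0^Lk(\xi)u(t,\xi)\,d\xi,\tag{1.2}$$
where $G$ is smooth and $G(0)=0$. The real $m\times n$ matrix function $k$ is the *gain*.

With $\Sigma=(\sigma_{ij})=\partial_uF(\cdot,0)$ and $Q=G'(0)$, the linearized closed loop is
$$w_t+\Lambda w_x=\Sigma w,\qquad w_+(t,0)=Qw_-(t,0),\qquad w_-(t,L)=\int_0^Lkw\,d\xi.\tag{1.3}$$
Its *settling time* $T(k)\le\infty$ is the infimum of the times after which all $L^2$ solutions vanish. Put
$$\tau_j=\int_0^L\frac{dx}{|\lambda_j|},\qquad t_F=\tau_1+\dots+\tau_m+\tau_{m+1},\qquad T_*=\tau_m+\tau_{m+1}.$$

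Hu, Vazquez, Di Meglio and Krstic [10] construct a gain with $T(k)\le t_F$. They show that this one gain stabilizes (1.1)–(1.2) locally in $H^2$ at every exponential rate. For $m\ge2$ their kernel is only piecewise regular. Its entries $K_{ij}$, $i<j\le m$, receive data on two sides of a triangle, and these data in general disagree at the corner. The resulting jump travels along a characteristic into the gain. The artificial boundary data of [10] cannot remove it, since they do not enter the first row of the kernel. This raises the following question.

**Problem (AG).** Suppose that $\Lambda$ and $\Sigma$ are analytic. Is there a gain, analytic on $[0,L]$, for which (1.3) decays at every exponential rate? If so, which settling times are possible?

Here "analytic on $[0,L]$" means analytic in a neighborhood of the closed interval.

Three lines of earlier work bear on this problem. The first concerns a single control, where the corner conflict does not arise [6, 7]. For $2\times2$ systems with constant coefficients, the gain is known in terms of Bessel and Marcum functions [13].

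The second concerns the settling time with several controls. The time $t_F$ of [8, 10] was reduced to $T_*$ by a different target system in [1], and by a Fredholm transformation in [3]. Shorter times can be reached under further assumptions, with feedback laws that involve point values of the state; see [5] and the survey [9].

The third concerns the discontinuities themselves. They are located in [4], where they appear as the cost of obtaining a cascade target. The power series method of [12] handles them by subdividing the triangle. To our knowledge, none of these works gives an analytic finite-time gain for general systems with $m\ge2$, or an obstruction to one.

Our first result solves Problem (AG) for constant coefficients.

**Theorem 1.1.** *Let $\Lambda$ and $\Sigma$ be constant.*

*(i) For every $L>0$ there is a gain $k$, entire of exponential type, with $T(k)\le t_F$.*

*(ii) There is a set $\mathcal C\subset(0,\infty)$ of critical lengths, finite in each bounded interval, such that for $L\notin\mathcal C$ there is a gain $k_L$, entire of exponential type, with $T(k_L)\le T_*$.*

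The set $\mathcal C$ is defined in §3, and all these gains are given by the contour integral (3.3). The converse holds under a generic hypothesis.

**(H)** All entries of $Q$ are nonzero, and the sums $\sum_{j\in S}1/\lambda_j$, for $S\subset\{1,\dots,n\}$ with $0\le|S|\le m$, are pairwise distinct.

**Theorem 1.2.** *Let $\Lambda$ and $\Sigma$ be constant, let $m\ge2$, and assume (H). Let $k$ be analytic on $[0,L]$. Suppose that (1.3) has no eigenvalue, as is the case if it decays at every exponential rate.*

*(i) We have $T(k)=\tau_{m+1}+\sum_{j\in S}\tau_j$ for some $S\subset\{1,\dots,m\}$ with $\sum_{j\in S}\tau_j\ge\tau_m$. If $L\notin\mathcal C$, each of these values is attained by some entire gain.*

*(ii) Either $L\notin\mathcal C$ and $k=k_L$, or $T(k)\ge\tau_1+\tau_2+\tau_{m+1}$.*

*In particular, if $\tau_1+\tau_2>\tau_m$, which always holds for $m=2$, an analytic gain with $T(k)\le T_*$ exists if and only if $L\notin\mathcal C$, and it is then unique.*

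Critical lengths do occur, and Theorem 1.1 does not extend to all analytic coefficients.

**Theorem 1.3.** *Let $m=2$, $\Lambda=\operatorname{diag}(-4,-2,1)$ and $Q=(1,1)$. Let $\sigma_{13}$ and $\sigma_{23}$ be the only nonzero entries of $\Sigma$.*

*(i) If $\sigma_{13}=-5$ and $\sigma_{23}=3$, then $\mathcal C=\{4\}$ and*
$$k_L(\xi)=\frac1{4-L}\begin{pmatrix}1&2&4-\xi\\-1&-2&\xi-4\end{pmatrix}.$$
*For $L=4$, every analytic gain with finite settling time has $T(k)=t_F=7$, while $T_*=6$.*

*(ii) If $L=1$ and $\sigma_{13}=\sigma_{23}=1/(1+10x)$, then (1.3) has an eigenvalue for every gain that is analytic on $[0,1]$.*

Thus the time $t_F$ of [10] cannot be lowered in Theorem 1.1(i). The last result shows that both obstructions disappear in the class $C^\infty$, and it returns to the quasilinear system.

**Theorem 1.4.** *Let the coefficients be smooth, and not necessarily constant.*

*(i) There is a gain $k\in C^\infty([0,L])$ with $T(k)\le T_*$.*

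*(ii) Let $k\in C^1([0,L])$ and $T(k)<\infty$. For every $\lambda>0$ there are $\delta,c>0$ such that every solution $u\in C([0,t_1);H^2)$ of (1.1)–(1.2) with $\|u(0)\|_{H^2}\le\delta$ satisfies*
$$\|u(t)\|_{H^2}\le ce^{-\lambda t}\|u(0)\|_{H^2},\qquad 0\le t<t_1\le\infty .$$

**Remark 1.1.** Entire gains are well suited to approximation. Let $T>T(k)$, and perturb $k$ by $\varepsilon$ in $L^2$. Treating the error as a boundary input gives $\|w(t)\|_{L^2}\le C\varepsilon\sup_{[t-T,t]}\|w\|_{L^2}$ for $t\ge T$. For small $\varepsilon$ the decay rate is therefore at least $T^{-1}\log(1/(C\varepsilon))$. For the gains of Theorem 1.1, the Taylor polynomial of degree $N$ has $\varepsilon\le C^{N+1}/(N+1)!$. Hence feedback from $N+1$ moments of the state stabilizes (1.3) at rate $(N\log N-O(N))/T$.

**Remark 1.2.** The factorization in §3 is of the kind used in the dressing method for integrable equations [11, 14]. Critical lengths play the role of the zeros of the tau function there. The proof of Theorem 1.4(i) modifies the target system of [1], and that of (ii) adapts the Lyapunov argument of [6, 10].

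In §2 we relate the settling time to a characteristic matrix. In §3 we design the entire gains and prove Theorem 1.1. Theorems 1.2 and 1.3 are proved in §4, and Theorem 1.4 in §5. Appendix A constructs the smooth kernel used in §5.

## 2. Preliminaries–The Characteristic Matrix

Write $\Pi=(I_m\ \ 0)$, $B=\binom{I_m}{Q}$ and $\Gamma w=\Pi w(L)-\int_0^Lkw$. The operator of (1.3) is $\mathcal Aw=-\Lambda w'+\Sigma w$, with domain
$$\{w\in H^1:\ w_+(0)=Qw_-(0),\ \Gamma w=0\}.$$
Let the $n\times m$ matrix $\Phi(x,s)$ solve
$$\Phi_x=M\Phi,\qquad \Phi(0,s)=B,\qquad M=\Lambda^{-1}(\Sigma-sI),$$
and put $\Delta(s)=\Gamma\Phi(\cdot,s)$. The eigenvalues of $\mathcal A$ are the zeros of the entire function $\det\Delta$. By variation of constants, all other points belong to the resolvent set.

For $b$ and $\omega$ large, $\mathcal A-\omega$ is dissipative for the squared norm $b\|w_-\|^2+\|w_+\|^2$. Hence $\mathcal A$ generates a semigroup $S(t)$ on $L^2$.

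### 2.1. Diagonalization at infinity

From here to the end of §4.4, $\Lambda$ and $\Sigma$ are constant. Let $\mathcal O$ be the ring of germs holomorphic at $s=\infty$. We call a germ *real* if its coefficients are real.

The matrix $M(s)/s$ has simple eigenvalues at infinity. So, for large $|s|$,
$$M=P\operatorname{diag}(\nu_1,\dots,\nu_n)P^{-1},\qquad P\in\mathcal O^{n\times n},\quad P(\infty)=I,\quad \nu_j+s/\lambda_j\in\mathcal O,$$
and these germs can be taken real.

Let $P_j$ be the columns of $P$, and let $y_j$ be the rows of $P^{-1}B$. Let $Y$ be the $m\times m$ matrix with rows $y_1,\dots,y_m$, so that $Y(\infty)=I$. Finally put
$$E_j=e^{L\nu_j},\qquad E=\operatorname{diag}(E_1,\dots,E_m).$$
Up to a unit of $\mathcal O$, $E_j$ equals $e^{\tau_js}$ for $j\le m$ and $e^{-\tau_js}$ for $j>m$.

### 2.2. Bounds for the settling time

For $0\le\xi\le L$ define
$$\Gamma_\xi(s)=\Pi e^{(L-\xi)M(s)}-\int_\xi^Lk(x)e^{(x-\xi)M(s)}dx .$$
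Then $\Delta=\Gamma_0B$.

**Lemma 2.1.** *Suppose that $\det\Delta$ has no zero.*

*(a) Suppose that on each half-plane $\operatorname{Re}s\le\omega$ we have $|\Gamma_\xi(s)|\le C$, uniformly in $\xi$, and $|\Delta(s)^{-1}|\le Ce^{T_0|\operatorname{Re}s|}$. Then $T(k)\le T_0+\tau_{m+1}$.*

*(b) If $T>T(k)$, then $\Phi(L,s)\Delta(s)^{-1}$ is the Laplace transform of a distribution supported in $[0,T]$.*

**Proof.** (a) The resolvent $R(s)=(s-\mathcal A)^{-1}$ is entire and is given by
$$R(s)f(x)=\int_0^xe^{(x-\xi)M}\Lambda^{-1}f(\xi)\,d\xi-\Phi(x,s)\Delta^{-1}\int_0^L\Gamma_\xi\Lambda^{-1}f(\xi)\,d\xi .$$
On $\operatorname{Re}s\le\omega$ we have $|e^{xM(s)}|\le Ce^{\tau_{m+1}|\operatorname{Re}s|}$ for $0\le x\le L$. Hence $\|R(s)\|\le Ce^{T|\operatorname{Re}s|}$ there, with $T=T_0+\tau_{m+1}$.

For $f\in D(\mathcal A^2)$ and large $\omega$,
$$S(t)f=f+t\mathcal Af+\frac1{2\pi i}\int_{\operatorname{Re}s=\omega}e^{st}s^{-2}R(s)\mathcal A^2f\,ds .$$
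Move the line to $\operatorname{Re}s=-\rho$. The residue at $0$ cancels $f+t\mathcal Af$, and the remaining integral is $O(e^{-\rho(t-T)})$. Letting $\rho\to\infty$ and using density gives $S(t)=0$ for $t>T$.

(b) The function $D(s)=\Phi(\cdot,s)\Delta(s)^{-1}$ satisfies $\Gamma D(s)=I$. Therefore $D(s)=D(0)-sR(s)D(0)$, where $R(s)=\int_0^Te^{-st}S(t)\,dt$. Using $D_x=MD$ to bound the $H^1$ norm, we obtain
$$|\Phi(L,s)\Delta(s)^{-1}|\le C(1+|s|)^2e^{T\max(0,-\operatorname{Re}s)}.$$
The Paley–Wiener–Schwartz theorem gives the claim. ∎

## 3. Boundary control design with entire gains

### 3.1. From a factorization to a gain

Let $\beta$ be an $m\times m$ matrix that becomes strictly triangular after a permutation of the indices. A *path* of $\beta$ is a sequence $j_1,\dots,j_r$, with $r\ge1$, such that $\beta_{j_1j_2}\cdots\beta_{j_{r-1}j_r}\ne0$. Every single index is a path. The *weight* of a path is $\tau_{j_1}+\dots+\tau_{j_r}$.

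Let $\ell(\beta)$ be the largest weight. Then $\tau_m=\ell(0)\le\ell(\beta)\le\tau_1+\dots+\tau_m$. The finite Neumann series gives
$$\big((E+\beta)^{-1}\big)_{ij}=\sum_{\text{paths from }i\text{ to }j}(-1)^{r-1}\frac{\beta_{j_1j_2}\cdots\beta_{j_{r-1}j_r}}{E_{j_1}\cdots E_{j_r}}.\tag{3.1}$$

Now let $\beta\in\mathcal O^{m\times m}$ be real and strictly upper triangular, with $\beta(\infty)=0$. We call $\beta$ *admissible* if there is $H\in\mathcal O^{m\times m}$ such that
$$H(\infty)=I\quad\text{and}\quad\Psi:=H(E+\beta)Y\ \text{ extends to an entire function.}\tag{3.2}$$
The set $\mathcal C$ of *critical lengths* consists of those $L$ for which $\beta=0$ is not admissible.

**Proposition 3.1.** *If $\beta$ is admissible, then $H$ is unique. The function*
$$k(\xi)=\frac1{2\pi i}\oint H(z)\,\Pi P(z)^{-1}e^{(L-\xi)M(z)}\Lambda^{-1}\,dz,\tag{3.3}$$
*where the integral is over a large circle, is a real gain that is entire of exponential type. It satisfies $\Delta=\Psi$ and $T(k)\le\ell(\beta)+\tau_{m+1}$.*

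**Proof.** The entire function $e^{-(\tau_1+\dots+\tau_m)s}\det\Psi$ is a unit of $\mathcal O$, so it is a nonzero constant. Thus $\Psi^{-1}$ is entire.

If $(\tilde H,\tilde\Psi)$ also satisfies (3.2), then $\tilde HH^{-1}=\tilde\Psi\Psi^{-1}$ is entire and equals $I$ at infinity. So $H$ is unique, and by conjugation it is real. Hence $k$ is real. It is clearly entire of exponential type.

Put $X=H\Pi P^{-1}$. Since $M(s)-M(z)=(z-s)\Lambda^{-1}$,
$$\int_\xi^Le^{(L-x)M(z)}\Lambda^{-1}e^{(x-\xi)M(s)}dx=\frac{e^{(L-\xi)M(s)}-e^{(L-\xi)M(z)}}{z-s}.$$
For $s$ inside the circle, $\frac1{2\pi i}\oint\frac{X(z)}{z-s}dz=X(\infty)=\Pi$. Substituting (3.3) into the definition of $\Gamma_\xi$ therefore gives
$$\Gamma_\xi(s)=\frac1{2\pi i}\oint\frac{X(z)e^{(L-\xi)M(z)}}{z-s}\,dz=\Big[H\operatorname{diag}\big(e^{(L-\xi)\nu_j}\big)_{j\le m}\Pi P^{-1}\Big]_+ .$$
Here $[\cdot]_+$ and $[\cdot]_-$ denote the parts of a Laurent series with nonnegative and negative powers.

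Only the indices $j\le m$ occur in the bracket. So the function in it is bounded for $\operatorname{Re}s\le\omega$ and large $|s|$, uniformly in $\xi$. Its negative part is uniformly $O(1/s)$. Hence $\Gamma_\xi$ is bounded as required in Lemma 2.1(a). Moreover,
$$\Delta=[HEY]_+=[\Psi-H\beta Y]_+=\Psi,$$
because $H\beta Y$ vanishes at infinity. By (3.1), $|\Psi^{-1}|\le Ce^{\ell(\beta)|\operatorname{Re}s|}$. Lemma 2.1(a) completes the proof. ∎

For $L\notin\mathcal C$, we let $k_L$ be the gain (3.3) with $\beta=0$.

### 3.2. Existence of the factorization

**Proposition 3.2.**

*(a) The set $\mathcal C$ is finite in each bounded interval.*

*(b) If $L\notin\mathcal C$, then $\beta=\beta_0/s$ is admissible for every sufficiently small real, strictly upper triangular, constant matrix $\beta_0$.*

*(c) For every $L>0$, some $\beta$ is admissible.*

**Proof.** By Gaussian elimination near infinity, $Y=UV$, where $U$ is upper unipotent, $V$ is lower triangular, and both equal $I$ at infinity. Fix $R_0$ so large that all the germs introduced so far are holomorphic near $\{|s|\ge R_0\}$, and $U$ and $V$ are close to $I$ there.

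Let $W$ be the Wiener algebra of Laurent series that converge absolutely on $|s|=R_0$, and let $W_\pm=[W]_\pm$. For $g\in W^{m\times m}$, consider the Toeplitz operator
$$\mathcal T_gh=[hg]_-,\qquad h\in W_-^{m\times m}.$$
We use the following standard facts [2].

- If $g$ is invertible in $W^{m\times m}$, then $\mathcal T_g$ is Fredholm.
- If $g=g_-g_+$, where $g_-^{\pm1}$ have entries in $\mathbb C+W_-$ and $g_+^{\pm1}$ have entries in $W_+$, then $\mathcal T_g=\mathcal T_{g_+}\mathcal T_{g_-}$ is invertible.

The second fact applies to scalars $e^f$ with $f\in W$. Hence $\mathcal T_g$ is also invertible when $g$ is triangular with diagonal entries of this form.

Suppose that $\mathcal T_g$ is invertible, and that $g$ is holomorphic for $R_0<|s|<\infty$ and continuous up to the circle. Solve $\mathcal T_gh=-[g]_-$. Then $(I+h)g$ has entries in $W_+$, so by Morera's theorem it is entire. It therefore suffices to invert suitable Toeplitz operators.

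(a) The map $L\mapsto\mathcal T_{EY}$ is an entire family of Fredholm operators. It is invertible at $L=0$, where $E=I$. By the analytic Fredholm theorem, it is invertible outside a closed discrete subset of $\mathbb C$.

(b) If $L\notin\mathcal C$, then $EY=H^{-1}\Psi$, and $H=\Psi Y^{-1}E^{-1}$ is holomorphic and invertible on $|s|\ge R_0$. So $\mathcal T_{EY}$ is invertible, and invertibility persists under small perturbations.

(c) We work with real coefficients. We first show that $W_-+e^{-\tau s}W_-$ is dense in $W$ for every $\tau>0$. Its closure contains, for each $l\ge1$,
$$[e^{-\tau s}s^{-l}]_+=\sum_{p\ge0}\frac{(-\tau)^{p+l}}{(p+l)!}s^p .$$
If the closure contains $s^p$ for all $p<r$, it therefore contains
$$\sum_{p\ge r}(-\tau)^{p-r}\frac{(r+l)!}{(p+l)!}s^p .$$
This series differs from $s^r$ by at most $R_0^r\sum_{d\ge1}(\tau R_0/l)^d$ in norm, which tends to $0$ as $l\to\infty$. Density follows by induction on $r$. Consequently $W_-+E_j^{-1}W_-$ is dense for each $j\le m$.

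The matrix $EV$ is lower triangular, so $\mathcal T_{EV}$ is invertible. We have $EV=N_*EY$, where $N_*=EU^{-1}E^{-1}$ is upper unipotent.

Let $N-I$ and $\beta$ be strictly upper triangular with entries in $W_-$. For $i<j$, the $(i,j)$ entry of $N(I+\beta E^{-1})$ is
$$N_{ij}+E_j^{-1}\beta_{ij}+E_j^{-1}\sum_{i<l<j}N_{il}\beta_{lj}.$$
Choose $N_{ij}$ and $\beta_{ij}$ by induction on $j-i$. By density, we can make $N(I+\beta E^{-1})$ as close to $N_*$ as we wish.

Then $g=N(E+\beta)Y$ is close to $EV$, so $\mathcal T_g$ is invertible. Thus (3.2) holds with $H=(I+h)N$. ∎

Theorem 1.1 follows from Propositions 3.1 and 3.2.

## 4. Proof of Theorems 1.2 and 1.3

An analytic gain makes $\Delta$ the transform of a piecewise analytic function, and such a function is determined by its jumps. This turns the absence of eigenvalues into an algebraic condition.

### 4.1. Definitions

Consider measures on $\mathbb R$ with finitely many breakpoints $t_1<\dots<t_r$. Each consists of Dirac masses at these points and a density with the following properties:

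- it vanishes before $t_1$;
- it is analytic on each closed interval $[t_i,t_{i+1}]$;
- after $t_r$ it agrees with an entire function of exponential type.

Let $\mathcal R$ be the set of their Laplace transforms $f(s)=\int e^{-st}\check f(dt)$, defined for large $\operatorname{Re}s$.

Between the sums of their endpoints, the convolution of two analytic pieces is the integral of an analytic function between affine limits. It follows that $\mathcal R$ is a ring. By the Borel transform, $\mathcal O$ consists exactly of the elements of $\mathcal R$ whose only breakpoint is $0$.

The *symbol* of $f\in\mathcal R$ is the finite sum
$$\operatorname{sym}f=\sum_te^{-ts}f_t,\qquad f_t=\check f(\{t\})+\sum_{l\ge0}\frac{\check f^{(l)}(t+)-\check f^{(l)}(t-)}{s^{l+1}}\in\mathbb C[[1/s]].$$
Integration by parts shows that this is the asymptotic expansion of $f$ along a vertical line. Such expansions are unique, since a nonzero trigonometric polynomial does not tend to zero. So $\operatorname{sym}$ is a ring homomorphism.

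If $f_t=0$, the identity theorem shows that $t$ can be removed from the breakpoints. This gives two rules.

**(S1)** If $\operatorname{sym}f\in\mathbb C[[1/s]]$, then $f\in\mathcal O$.

**(S2)** If $f\in\mathcal R$ is entire and nonzero, then $\check f$ has compact support. The right end of the support is the largest $t$ with $f_t\ne0$.

For (S2), note that the transform of the unbounded piece is $e^{-t_rs}g$, with $g\in\mathcal O$ and $g(\infty)=0$. If $f$ is entire, so is $g$, and hence $g=0$.

Let $k$ be analytic on $[0,L]$. We have $P_je^{x\nu_j}=e^{-sx/\lambda_j}p(x,s)$, where $p$ is entire in $x$ and holomorphic at $s=\infty$. This is the transform of a Dirac mass at $x/\lambda_j$, followed by a density that is entire in $(x,t)$ and of exponential type in $t$. Integrating against $k$ shows that $\Gamma_\xi P_j$ has entries in $\mathcal R$, with breakpoints $0$ and $(L-\xi)/\lambda_j$.

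Repeated integration by parts in $x$ gives
$$\operatorname{sym}(\Gamma_\xi P_j)=a_je^{(L-\xi)\nu_j}+b_{j,\xi},\qquad a_j=\Pi P_j-\sum_{l\ge0}(-1)^lk^{(l)}(L)P_j\nu_j^{-l-1},\tag{4.1}$$
where $b_{j,\xi}$ is a formal series in $1/s$. Since $B=\sum_jP_jy_j$, we obtain
$$\operatorname{sym}\Delta=\sum_{j=1}^na_jE_jy_j+b.\tag{4.2}$$
Here the columns $a_j$, the rows $y_j$ and the matrix $b$ are formal series in $1/s$. The constant term of $\hat H:=(a_1,\dots,a_m)$ is $I$, and that of $y_j$ is the $j$-th row of $B$.

### 4.2. Analyzing the determinant

**Lemma 4.1.** *Assume (H). Let $\Delta\in\mathcal R^{m\times m}$ be any entire matrix whose symbol has the form (4.2), with the constant terms just described. Suppose that $\det\Delta$ has no zero. Then $a_p=0$ for $p>m$, and*
$$\operatorname{sym}\Delta=\hat H(E+\beta)Y,$$
*where $\beta=\hat H^{-1}bY^{-1}$ is strictly triangular after a permutation of the indices.*

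**Proof.** By (S2), $\det\Delta$ has exponential type and is bounded on vertical lines. By Hadamard's theorem it equals $ce^{\kappa s}$, and $\kappa$ must be real. So its symbol contains only one exponential.

For $p>m$, put $\alpha_p=\hat H^{-1}a_p$ and $q_p=y_pY^{-1}$. Up to a unit, the symbol of $\det\Delta$ is
$$\det\Big(E+\beta+\sum_{p>m}\alpha_pE_pq_p\Big)=\sum_{|S|\le m}d_S\prod_{j\in S}E_j .$$
No $E_j$ occurs to a higher power, because each multiplies a matrix of rank at most one. By (H), distinct sets $S$ give distinct exponentials. Since $d_{\{1,\dots,m\}}=1$, all the other $d_S$ vanish.

Replacing $j$ by $p$ in $\{1,\dots,m\}$ gives $d_S=(\alpha_p)_j(q_p)_j$. The constant term of $(q_p)_j$ is an entry of $Q$, so it is nonzero. Hence $\alpha_p=0$.

For $S\subsetneq\{1,\dots,m\}$, $d_S$ is the principal minor of $\beta$ on the complement of $S$. So all principal minors of $\beta$ vanish. If the directed graph of $\beta$ had a cycle, a shortest one would have no chord. The minor on its vertices would then have exactly one nonzero term, which is impossible. The graph is therefore acyclic. ∎

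### 4.3. Proof of Theorem 1.2

Let $\beta$ be given by Lemma 4.1. We claim that
$$T(k)=\ell(\beta)+\tau_{m+1}.\tag{4.3}$$

*Upper bound.* Since $a_p=0$ for $p>m$, (4.1) and (S2) show that $\Gamma_\xi$ is the transform of a compactly supported measure on $t\le0$. So it is bounded on $\operatorname{Re}s\le\omega$. On the line $\operatorname{Re}s=\omega$ it is bounded uniformly in $\xi$, by its definition. By the Phragmén–Lindelöf principle, the uniform bound holds on the half-plane.

The matrix $\Delta^{-1}=\operatorname{adj}\Delta/\det\Delta$ is entire and has entries in $\mathcal R$. Its symbol is $Y^{-1}(E+\beta)^{-1}\hat H^{-1}$. By (3.1) and (S2), it is the transform of a compactly supported measure on $t\le\ell(\beta)$. Lemma 2.1(a) gives the upper bound in (4.3).

*Lower bound.* The symbol of $\Phi(L,s)\Delta^{-1}$ is
$$\sum_{j=1}^nP_jE_j\,y_jY^{-1}(E+\beta)^{-1}\hat H^{-1}.$$
Consider its coefficient at $t=\tau_{m+1}+\ell(\beta)$. Only $j=m+1$ and the paths of weight $\ell(\beta)$ contribute. By (H), these paths have the same vertex set. By acyclicity, there is only one of them, say $j_1,\dots,j_r$.

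Up to a unit, the coefficient is
$$(q_{m+1})_{j_1}\,\beta_{j_1j_2}\cdots\beta_{j_{r-1}j_r}\,P_{m+1}\cdot(\text{row }j_r\text{ of }\hat H^{-1}),$$
which is nonzero. So this value of $t$ lies in the support, and Lemma 2.1(b) proves (4.3).

*Proof of (i).* The first assertion follows from (4.3). Now let $L\notin\mathcal C$, and let $S=\{j_1<\dots<j_r\}$ have weight at least $\tau_m$. Take $\beta_{j_ij_{i+1}}=\eta/s$, with $\eta\ne0$ small, and let all other entries be zero. This $\beta$ is admissible by Proposition 3.2(b). Its gain has $\Delta=H(E+\beta)Y$, so (4.3) gives $T(k)=\tau_{m+1}+\sum_{j\in S}\tau_j$.

*Proof of (ii).* If $\beta\ne0$, some path has two vertices, so $\ell(\beta)\ge\tau_1+\tau_2$.

If $\beta=0$, the symbol of $\Delta Y^{-1}E^{-1}$ is $\hat H$. By (S1), this matrix has entries in $\mathcal O$, so it solves (3.2). Thus $L\notin\mathcal C$. By the uniqueness in Proposition 3.1, the gains $k$ and $k_L$ have the same $\Delta$.

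The exponentials in (4.2) are distinct and $y_j\ne0$, so the two gains have the same $a_1,\dots,a_n$. Suppose that $l$ were the first order at which their derivatives at $L$ differ, and that they differ in column $j$. By (4.1), the coefficients of $s^{-l-1}$ in $a_j$ would differ. Hence all the derivatives agree, and $k=k_L$. ∎

### 4.4. Proof of Theorem 1.3(i)

Hypothesis (H) holds, since the sums are $0,-\frac14,-\frac12,1,-\frac34,\frac34,\frac12$. Put $v=(1,-1)^T$ and $\Theta=\operatorname{diag}(\frac14,\frac12)$, so that $Qv=0$ and $Q\Theta v=-\frac14$. Direct calculation gives
$$\Pi P^{-1}=(I\ \ v/s),\qquad Y^{\pm1}=I\pm vQ/s,\qquad E=e^{sL\Theta}.$$

If (3.2) holds with $\beta=0$, then $H=\Psi Y^{-1}E^{-1}$ has at most a simple pole at $0$ and no other singularity. Its residue is $-\Psi(0)vQ$, so $H=I+hQ/s$ for some vector $h$.

For such an $H$, the principal part of $HEY$ is $\big(v+(1-L/4)h\big)Q/s$. This can vanish if and only if $L\ne4$, and then $h=-4v/(4-L)$. The residue in (3.3) is the stated matrix $k_L$.

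For $L=4$, Theorem 1.2 gives $T(k)=\tau_1+\tau_2+\tau_3=7$. ∎

### 4.5. Proof of Theorem 1.3(ii)

Now $\tau_1=\frac14$, $\tau_2=\frac12$ and $\tau_3=1$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The third row of $\Phi$ is $e^{-sx}Q$. For $j=1,2$, its $j$-th row is
$$e^{s\tau_jx}\Big(e_j^T+Q\int_0^{(1+\tau_j)x}\rho_j(v)e^{-sv}dv\Big),\qquad\rho_j(v)=\frac1{\lambda_j(1+\tau_j+10v)}.\tag{4.4}$$
The pole $v_j$ of $\rho_j$ lies in $(-\frac14,0)$.

Let $k$ be analytic on $[0,1]$, with columns $k_j$. For $j=1,2$, define on $[0,\tau_j]$
$$\kappa_j(u)=-\tau_j^{-1}k_j(1-u/\tau_j),\qquad\mu_j=e_j\delta_0+\kappa_j\,du .$$
The upper limit in (4.4) corresponds to the time $t=x\ge0$, so it does not affect $\check\Delta$ on $t<0$. There,
$$\check\Delta(t)=\sum_{j=1}^2\big(\mu_j*(e_j^T\delta_0+\rho_jQ)\big)(t+\tau_j).\tag{4.5}$$
On $0<t<1$, the density of $\check\Delta$ is
$$\Big(\sum_{j=1}^2\int_{[0,\tau_j(1-t)]}\rho_j(t+\tau_j-u)\,\mu_j(du)-k_3(t)\Big)Q,$$
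which is analytic on $[0,1]$. For $t>1$ it vanishes.

Write $\hat f=\sum_lf^{(l)}(0)s^{-l-1}$. We have shown that $\Delta\in\mathcal R^{2\times2}$ has a symbol of the form (4.2), with
$$(E_1,E_2,E_3)=(e^{s/4},e^{s/2},e^{-s}),\qquad y_j=e_j^T+\hat\rho_jQ\quad(j=1,2),\qquad y_3=Q .$$

Suppose that there is no eigenvalue. By Lemma 4.1, $a_3=0$, so $\check\Delta$ vanishes on $t>0$. Hence $b=-\hat J$, where $J=(J_1,J_2)$ is the density (4.5) on $[-\frac14,0]$. This density is analytic on the closed interval.

Moreover, $\beta$ has at most one nonzero entry. So $b=d\,y_j$ for some $j\in\{1,2\}$ and some column $d$ of formal series. We show that one of $\rho_1,\rho_2$ would have to stay bounded at its pole.

*Case $d\neq0$.* Let $i$ be the other index. Then $\hat J_j-\hat J_i=-d\ne0$ and $\hat J_i=\hat\rho_j(\hat J_j-\hat J_i)$. This means that
$$J_i(t)=\int_0^t(J_j-J_i)(t-v)\rho_j(v)\,dv$$
near $0$. By analytic continuation, the identity holds on $(v_j,0]$.

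Choose a component of $J_j-J_i$ that vanishes at $0$ to some finite order $r\ge0$, and differentiate $r+1$ times. We obtain a Volterra equation of the second kind for $\rho_j$, whose kernel and data are bounded on $[-\frac14,0]$. By Gronwall's lemma, $\rho_j$ is bounded on $(v_j,0]$. This is false.

*Case $d=0$.* Then $J=0$. The identity $J_1-J_2=0$ reads $\kappa_1(u)=\kappa_2(u+\frac14)$. So $\kappa_1$ extends analytically to $[-\frac14,\frac14]$. The identity $J_2=0$ reads
$$e_1\rho_1(u)+\int_0^u\kappa_1(u-v)\rho_1(v)\,dv=-(\kappa_2+\mu_2*\rho_2)(u+\tfrac14),\qquad0\le u\le\tfrac14 .$$
The right side is analytic on $[-\frac14,\frac14]$, so the identity continues to $(v_1,0]$. Gronwall's lemma, applied to the first component, shows that $\rho_1$ is bounded there. This is again false. ∎

## 5. Proof of Theorem 1.4

Let $\mathcal D=\{0\le\xi\le x\le L\}$. Theorem A.1 provides an $m\times n$ kernel $K\in C^\infty(\mathcal D)$ and an $m\times m$ matrix $\Omega\in C^\infty([0,L])$ such that
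$$\Lambda_-(x)K_x+(K\Lambda(\xi))_\xi+K\Sigma(\xi)=\Omega(x)K,\tag{5.1}$$
$$\sigma_{ij}+(\lambda_j-\lambda_i)K_{ij}(x,x)=\begin{cases}\Omega_{ij},&j\le m,\\0,&j>m,\end{cases}\tag{5.2}$$
$$K(x,0)\Lambda(0)B=0.\tag{5.3}$$
Here $\Lambda_-=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

### 5.1. The linear system

Take $k=K(L,\cdot)$ and put $\gamma=w_--\int_0^xKw\,d\xi$. Integration by parts and (5.1)–(5.3) give
$$\gamma_t+\Lambda_-\gamma_x=\Omega\gamma,\qquad\gamma(t,L)=0 .$$
All speeds in this system are negative. So $\gamma=0$ for $t\ge\tau_m$, whatever the structure of $\Omega$.

From then on $w(t,0)=0$, and Gronwall's lemma gives $|w_-(t,x)|\le C\int_0^x|w_+|\,d\xi$. Let $\dot x=\lambda_{m+1}(x)$ with $x(\tau_m)=0$. The energy $e(t)=\int_0^{x(t)}|w_+|^2dx$ satisfies $\dot e\le Ce$ and $e(\tau_m)=0$. Since $x(T_*)=L$, this proves (i).

### 5.2. Analyzing the growth of $\|u\|_{L^2}$

Let $k$ and $u$ be as in (ii), and fix $T>T(k)$. Put $\rho(t)=\|u(t)\|_{H^2}$. We work on a time interval on which $\rho$ is small. Unmarked norms are $L^2$ norms.

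The function $g=G(u_-(t,0))-Qu_-(t,0)$ satisfies $|g|+|\dot g|\le C\rho^2$. Choose a smooth $n\times(n-m)$ matrix $\chi(x)$ with $\chi(0)=\binom0I$ and $\Gamma\chi=0$. The last condition is met by adding a narrow bump at $x=L$.

Then $v=u-\chi g$ lies in $D(\mathcal A)$ and satisfies $\dot v=\mathcal Av+f$ with $\|f\|\le C\rho^2$. Since $S(t)=0$ for $t\ge T$, Duhamel's formula yields
$$\|u(t)\|\le C\mathbf 1_{t\le T}\,\rho(0)+C\sup_{[\max(0,t-T),\,t]}\rho^2.\tag{5.4}$$

### 5.3. Analyzing the growth of $\|u_{tt}\|_{L^2}$

Let $Z(x,u)$ be smooth, with $Z(x,0)=I$ and $ZAZ^{-1}=\tilde\Lambda$ diagonal. Along the solution, $\tilde\Lambda-\Lambda=O(\rho)$ in $W^{1,\infty}$. Put $z=Zu_{tt}$. Differentiating (1.1)–(1.2) twice in time gives
$$z_t+\tilde\Lambda z_x=\Sigma z+r_1,\qquad\|r_1\|\le C\rho^2,\qquad|z_+(0)-Qz_-(0)|\le C\rho\,(|z_-(0)|+\rho).$$
The speeds are Lipschitz and nonzero. So $z$ has boundary traces in $L^2_{\rm loc}$, and the energy identities below are valid.

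Put $\gamma=z_--\int_0^xKz\,d\xi$. Repeat the calculation of §5.1, integrating the term $K(\tilde\Lambda-\Lambda)z_\xi$ by parts. This gives
$$\gamma_t+\tilde\Lambda_-\gamma_x=\Omega\gamma+r_2,\qquad\|r_2\|\le C\rho\,(\rho+|\gamma(0)|).$$
At the controlled end,
$$\gamma(L)=\int_0^L\big(k-K(L,\cdot)\big)u_{tt}\,d\xi+O\big(\rho|z(L)|+\rho^2\big).$$
We have $u_{tt}=-Au_{tx}+O(|u_t|)$. Since $k-K(L,\cdot)$ is $C^1$, one more integration by parts gives
$$|\gamma(L)|\le C\big(\|u\|_{C^1}+\rho|z_+(L)|+\rho^2\big).$$
Also, by Gronwall's lemma, $|z_-(x)|\le|\gamma(x)|+C\int_0^x(|\gamma|+|z_+|)\,d\xi$.

For $\theta>0$ and $b\ge1$, define
$$V=\int_0^L\big(be^{\theta x}|\gamma|^2+e^{-\theta x}|z_+|^2\big)dx .$$
Using $e^{-\theta x/2}\int_0^x|z_+|\,d\xi\le\int_0^xe^{-\theta\xi/2}|z_+|\,d\xi$, we obtain
$$\begin{aligned}\dot V\le{}&-(c_0\theta-C)V-(c_0b-C)|\gamma(0)|^2-c_0e^{-\theta L}|z_+(L)|^2\\&+C_{\theta,b}\big(|\gamma(L)|^2+\rho^3+\rho^2|\gamma(0)|\big),\end{aligned}$$
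where $c_0>0$ and $C$ do not depend on $\theta$ or $b$. Fix $b$ and $\theta$ large. For small $\rho$, the boundary terms are absorbed, and
$$\dot V\le-5\lambda V+C\big(\|u\|_{C^1}^2+\rho^3\big).$$

For every $\eta>0$ we have $\|u\|_{C^1}\le\eta\rho+C_\eta\|u\|$. Also $u_{tt}=A^2u_{xx}+O(|u|+|u_x|)$. Hence, for small $\rho$,
$$\rho^2\le C(V+\|u\|^2),\qquad V\le C\rho^2,\qquad\dot V\le-4\lambda V+C\|u\|^2.\tag{5.5}$$

### 5.4. Proof of the $H^2$ estimate

Let $N(t)=\sup_{t'\le t}e^{\lambda t'}\rho(t')$. By (5.4), $\|u(t)\|\le Ce^{-\lambda t}(\rho(0)+N(t)^2)$. Inserting this into (5.5) gives
$$N(t)\le C\big(\rho(0)+N(t)^2\big).$$
If $\rho(0)$ is small, continuity gives $N(t)\le2C\rho(0)$ throughout. This also preserves the smallness assumed above, and proves (ii). ∎

## Appendix A

**Theorem A.1.** *If $\Lambda$ and $\Sigma$ are smooth, then (5.1)–(5.3) has a smooth solution $(K,\Omega)$.*

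In [1] the target matrix is triangular, which makes the kernel equations a cascade. We give up triangularity on a short interval $[0,\varepsilon]$. This freedom is used to satisfy all the compatibility conditions at the corner.

Write $\partial_{ij}=\lambda_i(x)\partial_x+\lambda_j(\xi)\partial_\xi$. Let $\|f\|_N(y)$ be the $C^N$ norm over the part $x\le y$ of the domain of $f$. A smooth function is *flat* if it vanishes at the origin with all its derivatives.

**Lemma A.1.** *Let $i\le m$. Consider $\partial_{ij}f=g$ in $\mathcal D$, with data $h$ on the diagonal if $j>i$ and on $\xi=0$ if $j\le m$. If $g$ and $h$ are smooth and flat, so is $f$, and*
$$\|f\|_N(x)\le C_N\Big(\|h\|_N(x)+\int_0^x\|g\|_N(y)\,dy\Big).$$

**Proof.** Use the variables $X=\int_0^x|\lambda_i|^{-1}$ and $Z=\int_0^\xi|\lambda_j|^{-1}$. Then $\partial_{ij}=-(\partial_X\pm\partial_Z)$, with the plus sign for $j\le m$. Follow the characteristic toward decreasing $X$ until it meets a side carrying data, at abscissa $X_0$. We obtain
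$$f(X,Z)=h(X_0)-\int_{X_0}^Xg\big(X',Z\pm(X'-X)\big)dX'.$$
These sides are noncharacteristic, so $X_0$ is smooth unless $i<j\le m$. In that case it is smooth on each side of the line $Z=X$, and it vanishes on this line.

A derivative of $f$ of order at most $N$ consists of terms of three kinds:

- integrals of derivatives of $g$ of order at most $N$;
- derivatives of $g$ of order less than $N$ at $(X,Z)$;
- derivatives of $h$ of order at most $N$, and of $g$ of order less than $N$, at the foot of the characteristic.

Only the last kind is given by different expressions on the two sides of $Z=X$. These terms vanish when the foot is the origin. So $f$ is smooth and flat. The estimate follows because $\|g\|_{N-1}(x)\le C\int_0^x\|g\|_N$ for flat $g$. ∎

**Proof of Theorem A.1.** Equation (5.1) reads $\partial_{ij}K_{ij}=\mathcal F_{ij}$, with $\mathcal F=\Omega K-K(\Sigma+\Lambda')$.

*Step 1: the corner.* Regard (5.2) for $j\le m$ as the definition of $\Omega$, and solve the system in formal power series at the origin. Suppose that the terms of degree less than $d$ are known.

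The equation prescribes the derivative of the degree $d$ part of $K_{ij}$ in the direction $(\lambda_i(0),\lambda_j(0))$. Its restriction to a transversal line is prescribed by (5.2) for $j>m$, and then by (5.3) for $j\le m$. So a formal solution exists.

By Borel's lemma, it is the Taylor series of some $K^0\in C^\infty(\mathcal D)$. Let $\Omega^0$ be the corresponding matrix. For $i<j\le m$, fix
$$\Omega_{ij}(x)=\zeta(x/\varepsilon)\,\Omega^0_{ij}(x),$$
where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ near $0$, and $\zeta=0$ on $[1,\infty)$.

From now on, (5.2) is a boundary condition for $j>i$, and it defines $\Omega_{ij}$ in terms of $K$ for $j\le i$. Thus $\mathcal F=\mathcal F(K)$ is quadratic in $K$.

*Step 2: iteration.* Let $K^{p+1}$ solve $\partial_{ij}K^{p+1}_{ij}=\mathcal F_{ij}(K^p)$ with these boundary conditions and (5.3). The columns $j>m$ are computed first. By Step 1 and Lemma A.1, each $K^p-K^0$ is smooth and flat.

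Let $M_i^p(x)$ be the norm $\|\cdot\|_0(x)$ of the $i$-th row of $K^p$. Integration along characteristics gives
$$M_i^{p+1}(x)\le C_0+C_0\int_0^x\Big[(1+M_i^p)\Big(1+\sum_{l<i}M_l^p\Big)+\mathbf 1_{y<\varepsilon}\sum_{l>i}M_l^p\Big]dy,$$
where $C_0\ge\sup|K^0|$ is independent of $\varepsilon$.

Consider the corresponding system of ordinary differential equations. For small $\varepsilon$, it has a solution on $[0,\varepsilon]$. Beyond $\varepsilon$ it is triangular, and its $i$-th equation is linear in the $i$-th unknown. So the solution extends to $[0,L]$. By induction on $p$, it bounds all the iterates.

*Step 3: convergence.* Suppose that the iterates are bounded in $C^{N-1}$. By Leibniz's rule, $\|\mathcal F(K^p)\|_N(x)\le C(1+\|K^p\|_N(x))$. Lemma A.1, applied to $K^{p+1}-K^0$, gives
$$\|K^{p+1}\|_N(x)\le C+C\int_0^x\|K^p\|_N\,dy .$$
So the iterates are bounded in $C^N$, and hence in every $C^N$. Applying the lemma to differences now gives
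$$\|K^{p+1}-K^p\|_N(x)\le C_N\int_0^x\|K^p-K^{p-1}\|_N\,dy .$$
The iterates therefore converge in every $C^N(\mathcal D)$, and their limit solves (5.1)–(5.3). ∎
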